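# Sketch, Then Multiply Exactly: A Converse for Approximate Matrix Multiplication in the Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** OverSketch approximates $AB$ to squared error $\epsilon\|A\|_F^2\|B\|_F^2$ by sketching the inner dimension to $O(1/\epsilon)$ and multiplying the sketches exactly. We prove that this use of the error budget is optimal in the exponent. The bound covers all algorithms with bilinear workers and a linear decoder in which no output column depends on later columns of $B$. Encoders may be arbitrary nonlinear maps, and the scheme may be chosen from an exponentially long list after seeing both inputs. The optimal recovery threshold in this class therefore has the exponent of exact rectangular matrix multiplication. For entrywise error we obtain the same conclusion for all division-free arithmetic circuits, with no condition on columns.

**Keywords:** serverless computing, sketching, coded computation, lower bounds

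## 1. Introduction

Large matrix products are expensive, and many applications need only a rough answer. OverSketch [1] exploits this on serverless platforms. It replaces $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times l}$ by sketches of inner dimension $O(1/\epsilon)$ and distributes their product in $b\times b$ blocks. A slightly enlarged sketch absorbs stragglers.

In this design the sketch spends the error budget, and what remains is an exact product. It is natural to ask whether that product is wasteful. An algorithm allowed to err throughout might need polynomially fewer workers. Existing lower bounds leave this open, for three reasons:

- Information-theoretic bounds limit the size of a sketch, which can be much smaller than the work of multiplying sketches.
- Communication bounds for blocked multiplication assume that the classical products $A_{ij}B_{jk}$ are formed.
- Algebraic bounds require error that is zero or tends to zero. With inner dimension of order $1/\epsilon$, the permitted error is a constant fraction of a typical product.

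### 1.1 Main Contributions

Call a scheme *causal* if column $k$ of its output depends only on $A$ and the first $k$ columns of $B$. This concerns only the function computed, so the workers may mix columns freely. Every output of the form $ASS^TB$ is causal. So is the output of OverSketch, where stragglers leave a different sketch in each block.

Our main result, Theorem 4.1, says that **causal approximate multiplication is as hard as exact multiplication with inner dimension $\Theta(\min\{n,1/\epsilon\})$**. For example, a causal algorithm for $n\times n$ matrices with $\epsilon=1/n$ and $n^{2.24}$ multiplications would prove $\omega\le2.24$, where $\omega$ is the exponent of exact multiplication. It follows that sketching, exact multiplication and erasure coding can be designed separately with no loss in the exponent (Corollary 4.2).

Three further results accompany it:

1. For Gaussian inputs we find the optimal trade-off between mean-square error and the number of workers (Theorem 4.3).
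2. For the entrywise guarantee we remove the causality assumption (Theorem 4.4).
3. Among schemes whose partial results do not cancel, causal or not, the worker count of OverSketch itself is optimal (Theorem 3.1).

We do not settle the Frobenius guarantee for schemes that are both noncausal and heavily cancelling. The results of Section 4 are reductions to exact multiplication and do not assert that $\omega>2$.

### 1.2 Related Work

Sampling and sketching for matrix products were developed in [2], [3]. Sketch size and quantization rate are bounded below in [4], [5]. Uffenheimer and Weinstein [6] combine sketching with fast multiplication, ask whether approximating inside the multiplication does better, and prove a lower bound for a single abelian convolution.

For exact linear codes, Yu, Maddah-Ali and Avestimehr [7] place the optimal recovery threshold between $r$ and $2r-1$, where $r$ is the rank of the block product. Approximate codes appear in [8]–[10], and Jeong et al. [10] show that approximation can save nearly a factor of two. Theorem 4.1 extends the converse of [7], in the exponent, to approximate, nonlinear and adaptive schemes.

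Our algebraic tool is the entropy inequality from OpenAI's proof that $\omega\le9/4$ [11]. The closest earlier result is due to Li [12]. Building on [11], Li shows that reweighting the terms of matrix multiplication does not lower its exponent, and bounds the effect of deleting terms. Lemma B.1 is a variant of that result. Our contribution is to extract such exact structure from an algorithm that is inaccurate and nonlinear, and that succeeds with only exponentially small probability. The selection of well-separated vectors in that argument follows an idea in Sherstov's gap Hamming bound [13].

Theorem 3.1 is an analogue of the Hong–Kung bound [14]. Its norm inequality is the one behind Finner's inequality for quantum networks [15].

## 2. Preliminaries

A *scheme* with $W$ workers computes
$$\hat C(A,B)=\sum_{w=1}^W D_w\,U_w\big(f_w(A),g_w(B)\big).\tag{1}$$
The encoders $f_w,g_w$ are arbitrary measurable vector-valued functions. Each $U_w$ is bilinear and each $D_w$ is linear. We abbreviate (1) as $DU(f(A),g(B))$, with $U=\bigoplus_wU_w$.

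A worker has *memory $M$* if its two inputs and its output each have dimension at most $M$. A *block worker* multiplies two $b\times b$ matrices. In the cost model of [1], the bill for block workers is proportional to $W$. For $b=1$, $W$ counts scalar multiplications. We charge nothing for encoding or decoding.

An *algorithm with $L$ bits of adaptivity* uses a random seed to draw a list of at most $2^L$ schemes, each with $W$ workers. It then inspects $A$ and $B$ in any way and runs one scheme from the list. It is *causal* if all listed schemes are causal, and *oblivious* if $L=0$.

**Definition 2.1.** An algorithm is *$(\epsilon,\theta)$ accurate* [1] if, for each $A,B$,
$$\Pr\big[\|\hat C-AB\|_F^2\le\epsilon\|A\|_F^2\|B\|_F^2\big]\ge1-\theta.$$
It is *entrywise $(\epsilon,\theta)$ accurate* if, for each $A,B,i,k$,
$$\Pr\big[|\hat C_{ik}-(AB)_{ik}|^2\le\epsilon\|A_{i:}\|^2\|B_{:k}\|^2\big]\ge1-\theta.$$

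A system has *recovery threshold* $K$ if every set of $K$ of its workers gives an accurate algorithm. Lower bounds on $W$ therefore apply to $K$.

The *distortion* of an oblivious algorithm is $\Delta=\mathbb E\|\hat C-AB\|_F^2/(mnl)$, for inputs with independent standard Gaussian entries. Whenever we use $\Delta$, we assume that the encoders have finite second moments.

We write $\langle m,n,l\rangle$ for the matrix multiplication tensor, $R$ for tensor rank, and $\tilde R(T)=\lim_tR(T^{\otimes t})^{1/t}$ for asymptotic rank. For sides $P^{e_1},P^{e_2},P^{e_3}$, both ranks are $P^{\omega(e_1,e_2,e_3)+o(1)}$, over $\mathbb R$ and over $\mathbb C$. Here $\omega(e_1,e_2,e_3)$ is the rectangular exponent and $\omega=\omega(1,1,1)$.

## 3. Cost Analysis: Schemes without Cancellation

We first examine the worker count of OverSketch itself. Let $Y_w$ be the $w$-th summand of (1). For Gaussian inputs, define the *cancellation ratio*
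$$\kappa=\frac{\sum_w\mathbb E\|Y_w\|_F^2}{\mathbb E\|\hat C\|_F^2}.$$

**Theorem 3.1.** *An oblivious algorithm with workers of memory $M$, distortion $\Delta$ and finite cancellation ratio $\kappa$ has*
$$W\ge\frac{(1-\Delta)\,mnl}{\kappa M^{3/2}}.$$

*Proof.* See Appendix A.

Equality holds when one computes any nonempty subset of the classical block products, with $M=b^2$.

OverSketch has $\kappa\le1$ when stragglers are independent of the inputs and sketches. Contributions to different blocks are orthogonal. Given the inputs, contributions to one block are independent with a common mean.

Mean-square error $\epsilon\|A\|_F^2\|B\|_F^2$ at inner dimension $\lfloor1/(2\epsilon)\rfloor$ implies $\Delta\le1/2$. Any oblivious algorithm with this guarantee and bounded $\kappa$ thus needs $\Omega(ml/(\epsilon b^3))$ block workers, which matches OverSketch.

Fast multiplication escapes this bound through cancellation. We next ask whether approximation can add to that saving.

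## 4. Optimal Straggler-resilient Approximate Multiplication

### 4.1 The Algorithm

The following procedure combines the sketch of [1] with the code of [7]. It is the benchmark for our converse.

**Algorithm 1: Sketch, multiply, encode**

1. Form $AS$ and $S^TB$ with the sketch of [1], of dimension $2/(\epsilon\theta)$ rounded up to a multiple of $b$. If this exceeds $n$, take $S=I$.
2. Partition the sketches into $b\times b$ blocks, padding with zeros. Choose an exact bilinear algorithm for their product with the least number $r$ of block multiplications.
3. Interpolate its $r$ left factors by a matrix polynomial of degree below $r$. Do the same for its right factors, at the same nodes.
4. Each worker multiplies the values of the two polynomials at its own point.
5. From any $2r-1$ results, recover the product polynomial and hence $ASS^TB$.

This algorithm is causal and oblivious. It is $(\epsilon,\theta)$ accurate by [1, Theorem 4.1].

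### 4.2 Optimality Guarantees

Let $c>0$ be the absolute constant fixed in Appendix B, which we have not tried to optimize. Put
$$d=\min\{n,\lfloor c/\epsilon\rfloor\},\qquad\Lambda=\min\{md,\ dl,\ ml\}.$$

**Theorem 4.1.** *Let $m,d,l\ge12$ and $\theta\le1/2$. Suppose a causal $(\epsilon,\theta)$ accurate algorithm uses $W$ workers and at most $\Lambda/20$ bits of adaptivity.*

*(a) If the workers are block workers, then*
$$W\ge\tfrac1{48}\,\tilde R\big(\langle\lfloor m/b\rfloor,\lfloor d/b\rfloor,\lfloor l/b\rfloor\rangle\big).$$

*(b) If the workers compute arbitrary bilinear maps with memory $M$, then $\langle m^t,d^t,l^t\rangle$ has an exact scheme with linear encoders and $(48W)^t2^{o(t)}$ workers of memory $M^t$, as $t\to\infty$.*

*Proof.* See Appendix B.

Part (a) and Algorithm 1 together give the optimal threshold.

**Corollary 4.2.** *Fix $\theta\in(0,1/2]$ and $e_1,e_2,e_3>0$. Let $m/b$, $\min\{n,1/\epsilon\}/b$ and $l/b$ grow as $P^{e_1}$, $P^{e_2}$ and $P^{e_3}$. The least recovery threshold among the algorithms of Theorem 4.1(a) is*
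$$P^{\omega(e_1,e_2,e_3)+o(1)}.$$

**Remark 1.** For $m=d=l$, the cap on adaptivity is optimal up to a factor $O(\log(1/\epsilon))$. With $O(ml\log(1/\epsilon))$ bits, one can choose vectors $v_1,\dots,v_l$ from a $\sqrt\epsilon$-net of the unit ball and output the columns $\|A\|_F\|B_{:k}\|v_k$. This takes only $l$ multiplications.

**Remark 2.** Suppose column $k$ may also depend on the next $h-1$ columns of $B$. Keeping every $h$-th column and setting the others to zero gives Theorem 4.1 with $\lfloor l/h\rfloor$ in place of $l$.

For mean-square error, the lower bound holds with no constant loss.

**Theorem 4.3.** *A causal oblivious algorithm with $W$ block workers has distortion*
$$\Delta\ge1-\frac{b^3\,W^{3/\omega}}{mnl}.$$

*Proof.* See Appendix C.

To see that this is tight, let $qb\le\min\{m,n,l\}$ and multiply the leading $qb\times qb$ submatrices exactly. This uses $q^{\omega+o(1)}$ workers and has distortion $1-(qb)^3/(mnl)$. The theorem says that this distortion requires at least $q^\omega$ workers.

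The variance calculation in [1] also gives entrywise accuracy. Under that guarantee, causality need not be assumed.

**Theorem 4.4.** *Let $d\ge1$ and $\theta\le1/10$. Suppose a random division-free arithmetic circuit over $\mathbb R$, of any depth and degree, is entrywise $(\epsilon,\theta)$ accurate and has at most $r$ nonscalar multiplications. Then*
$$r\ge\tfrac17\,\tilde R(\langle m,d,l\rangle).$$

*Proof.* See Appendix D.

Among such circuits, a random projection followed by fast rectangular multiplication thus has the optimal exponent for estimating all pairwise inner products.

## 5. Comparison with Existing Schemes

Table 1 compares the two optimal designs.

*Table 1. Block workers needed when $m=l=bP$ and $1/\epsilon=bP^e\le n$, with $0<e\le1$.*

| Scheme | Workers | Optimal among |
|---|---|---|
| OverSketch | $\Theta(P^{2+e})$ | oblivious algorithms with bounded cancellation |
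| Algorithm 1 | $P^{\omega(1,e,1)+o(1)}$ | causal algorithms |

It is known that $\omega(1,e,1)=2$ for $e\le1/2$ [16], [17]. For larger $e$, a causal algorithm that improves polynomially on the best known version of Algorithm 1 would improve the bound for exact multiplication.

Theorem 4.1 covers sketches of the inner dimension, even with a different sketch for every output entry. It covers approximate MatDot codes [10], as well as arbitrary pruning or quantization of $A$ and of each column of $B$. Through adaptivity it covers importance sampling [2], [8] and data-dependent scaling, provided the indices and rounded weights fit in $\Lambda/20$ bits. It does not cover methods that let output columns collide, such as CodedSketch [9] and the approximate convolutions of [6].

## 6. Conclusion

For causal algorithms, a Frobenius error budget $\epsilon$ buys a reduction of the inner dimension to $\Theta(1/\epsilon)$ and no further polynomial saving in workers. Nonlinear encoding, adaptivity and joint design with an erasure code do not change this. It remains open whether a noncausal scheme with large cancellation can do better.

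## Appendix

### A. Proof of Theorem 3.1

Fix the seed and a worker $w$. Let $\mathcal F$ and $\mathcal G$ be the spans of the coordinates of $f_w$ and $g_w$ in the Gaussian $L^2$ spaces of $A$ and $B$. Let $\mathcal Z$ be the image of $D_w$. These spaces have dimension at most $M$, and $Y_w\in\mathcal F\otimes\mathcal G\otimes\mathcal Z$.

Compress their orthogonal projectors to the orthonormal families $(A_{ij})$, $(B_{jk})$ and $(E_{ik})$, where $E_{ik}$ is a matrix unit. This gives matrices $F,G,Z$ of Frobenius norm at most $\sqrt M$. The projection of $AB=\sum A_{ij}B_{jk}E_{ik}$ onto $\mathcal F\otimes\mathcal G\otimes\mathcal Z$ has squared norm
$$\sum F_{ij,i'j'}\,G_{jk,j'k'}\,Z_{ik,i'k'}.$$
Group the indices as $(i,i')$, $(j,j')$ and $(k,k')$. The sum becomes the trace of a product of three matrices with the same Frobenius norms as $F,G,Z$. It is therefore at most $M^{3/2}$.

Cauchy–Schwarz over the inputs, the seed and the workers gives
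$$\mathbb E\langle\hat C,AB\rangle\le\big(\kappa WM^{3/2}\,\mathbb E\|\hat C\|_F^2\big)^{1/2}.$$
Hence
$$\Delta\,mnl=mnl-2\,\mathbb E\langle\hat C,AB\rangle+\mathbb E\|\hat C\|_F^2\ge mnl-\kappa WM^{3/2}.\qquad\blacksquare$$

### B. Proof of Theorem 4.1

We regard a bilinear map as a complex trilinear form with three groups of variables, or legs, $x,y,z$. A *restriction* is a linear substitution on each leg. Assigning integer weights to the variables and keeping the terms of least total weight is a *degeneration*. A *character* $\lambda$ is a nonnegative function on tensors that is additive on direct sums, multiplicative on tensor products, monotone under restriction, and equal to $1$ on $xyz$. We use two known results.

**Fact 1** (Strassen [18]; see also [11, Section 2]). Characters are monotone under degeneration, and $\tilde R(T)=\max_\lambda\lambda(T)$. If $\lambda(S)\le\lambda(T)$ for all $\lambda$, then $S^{\otimes t}$ is a restriction of $2^{o(t)}$ copies of $T^{\otimes t}$. Each character has exponents $p_x,p_y,p_z\in[0,1]$ such that
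$$\lambda(\langle m,n,l\rangle)=m^{p_y}n^{p_z}l^{p_x},\qquad\text{where }\langle m,n,l\rangle=\sum x_{ij}y_{jk}z_{ik}.$$

**Fact 2** (entropy inequality [11, Section 3]). Let $T=\sum_hT_h$, where the nonzero tensors $T_h$ have pairwise disjoint $y$-variables and pairwise disjoint $z$-variables, but may share $x$-variables. For every character $\lambda$ and probability vector $\pi$,
$$\log\lambda(T)\ge p_xH(\pi)+\sum_h\pi_h\log\lambda(T_h),$$
where $H$ is Shannon entropy.

Permuting the legs turns characters into characters. Fact 2 therefore also holds for a shared $y$-leg, with $p_y$ in place of $p_x$.

The proof takes three lemmas. The first is algebraic. Call a bilinear map $T:X\times\mathbb R^{s\times l}\to\mathbb R^{m\times l}$ *triangular* if $T(x,E_{jk})$ always vanishes in the columns before $k$. Let $\Phi_k(x)$ be the $m\times s$ matrix whose $j$-th column is column $k$ of $T(x,E_{jk})$. Each $\Phi_k$ is a linear map on $X$, and we put $\rho(T)=\sum_k\dim\Phi_k(X)$.

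**Lemma B.1.** *Let $T$ be triangular and $\rho=\rho(T)$.*

*(i) Every character satisfies $\lambda(T)\ge\frac{\rho}{msl}\,\lambda(\langle m,s,l\rangle)$.*

*(ii) Some character with $p_x+p_y+p_z=\omega$ satisfies $\lambda(T)\ge\rho^{\omega/3}$.*

*Proof.* Assume $\rho>0$. Give $y_{jk}$ weight $-k$ and $z_{ik}$ weight $k$. By triangularity no term has negative weight. So $T$ degenerates to $\sum_kT_k$, where
$$T_k=\sum_{i,j}\Phi_k(x)_{ij}\,y_{jk}z_{ik}.$$

Consider one nonzero $T_k$ on its own. Order the positions $(i,j)$ by the distinct numbers $si+j$. Let $\Omega_k$ be the set of positions whose linear form $\Phi_k(x)_{ij}$ lies outside the span of the earlier forms. Then $|\Omega_k|=\dim\Phi_k(X)$.

Use these forms as variables $x_{ij}$. Give $x_{ij}$, $y_{jk}$ and $z_{ik}$ the weights $-si-j$, $j$ and $si$. A position outside $\Omega_k$ involves only earlier variables, so its terms have positive weight. Thus $T_k$ degenerates to
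$$\sum_iz_{ik}\sum_{j:(i,j)\in\Omega_k}x_{ij}y_{jk}.$$
The summands indexed by $i$ share only $y$-variables. Each is a dot product, whose character value is its length to the power $p_z$.

Let $(I,J,K)$ be uniform on the $\rho$ triples with $(i,j)\in\Omega_k$. Apply Fact 2 to $\sum_kT_k$ with the law of $K$. Then apply it to the degeneration of each $T_k$ with the law of $I$ given $K=k$. This gives
$$\log\lambda(T)\ge p_xH(K)+p_yH(I\mid K)+p_zH(J\mid I,K).\tag{2}$$
The three entropies are at most $\log l$, $\log m$ and $\log s$, and they sum to $\log\rho$. Their deficits are therefore nonnegative and sum to $\log(msl/\rho)$. Each exponent is at most $1$, which proves (i).

For (ii), take a character attaining $\tilde R(\langle2,2,2\rangle)=2^\omega$. Sum (2) over its three cyclic rotations. The right sides add up to $\omega\log\rho$, so one rotation satisfies (ii). $\square$

Fix the constants
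$$\tau=e^{-10},\qquad\gamma=e^{-42},\qquad c=\gamma/10.$$
We use the standard bound $\Pr[\chi^2_a\le ua]\le(eu)^{a/2}$ for $0<u<1$. For a standard Gaussian $q\in\mathbb R^d$ and a subspace $V$ of dimension at most $d/2$, it gives
$$\Pr[\operatorname{dist}(q,V)^2\le\tau d]\le(2e\tau)^{d/4}\le e^{-2d}.\tag{3}$$

For the next two lemmas, let $m,d,l\ge12$ and set
$$s=\lfloor d/2\rfloor,\qquad N=ms,\qquad\mu=\min\{m,d\}.$$
Random inputs $A\in\mathbb R^{m\times d}$, $B\in\mathbb R^{d\times l}$ and $q\in\mathbb R^d$ are independent and standard Gaussian. The second lemma shows that an output column of low dimension is rarely accurate.

**Lemma B.2.** *Let $\phi(A,q)\in\mathbb R^m$ be measurable. Suppose that, for all $q_1,\dots,q_s$, the matrices $[\phi(A,q_1),\dots,\phi(A,q_s)]$ span a space of dimension at most $N/2$ as $A$ varies. Call $(A,q)$ good if*
$$\|\phi(A,q)-Aq\|^2\le4\gamma md\quad\text{and}\quad\|Aq\|^2\le40md.$$
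*Call $A$ exceptional if $\Pr_q[(A,q)\text{ is good}]>e^{-\mu}$. Then $\Pr[A\text{ is exceptional}]\le e^{-N}$.*

*Proof.* Draw $Q=[q_1,\dots,q_s]$ with independent Gaussian columns. Call $Q$ *separated* if each column has squared distance more than $\tau d$ from the span of the earlier ones. Let $\mathcal E$ be the event that $Q$ is separated and all pairs $(A,q_j)$ are good. We bound $\Pr[\mathcal E]$ in two ways.

First fix an exceptional $A$ and reveal the columns in order. By (3), each meets both requirements with conditional probability at least
$$e^{-\mu}-e^{-2d}\ge e^{-2\mu}\ge e^{-2m}.$$
Hence
$$\Pr[\mathcal E]\ge e^{-2N}\Pr[A\text{ is exceptional}].\tag{4}$$

Now fix a separated $Q$. Let $V\subseteq\mathbb R^N$ be the space in the hypothesis, of dimension $v\le N/2$. Since $\det(Q^TQ)\ge(\tau d)^s$, the vector $\xi=AQ\in\mathbb R^N$ has density at most $(2\pi\tau d)^{-N/2}$.

Write $\xi=\xi_1+\xi_2$ with $\xi_1\in V$ and $\xi_2\perp V$. On $\mathcal E$ we have $\|\xi_1\|^2\le40dN$ and $\|\xi_2\|^2\le4\gamma dN$. Therefore
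$$\mathbf 1_{\mathcal E}\le\exp\Big(N-\frac{\|\xi_1\|^2}{80d}-\frac{\|\xi_2\|^2}{8\gamma d}\Big).$$
Integrating against the density bound gives
$$\Pr[\mathcal E\mid Q]\le e^N\Big(\frac{40}\tau\Big)^{v/2}\Big(\frac{4\gamma}\tau\Big)^{(N-v)/2}\le e^N\Big(\frac{160\gamma}{\tau^2}\Big)^{N/4}\le e^{-3N}.$$
Thus $\Pr[\mathcal E]\le e^{-3N}$, and (4) finishes the proof. $\square$

The third lemma says that an exponentially small chance of success already forces the workers to be capable of exact multiplication. Let $\mathcal S$ be the event
$$\|\hat C-AB\|_F^2\le\gamma\,mdl\quad\text{and}\quad\|AB\|_F^2\le10\,mdl.$$

**Lemma B.3.** *If a causal scheme has $\Pr[\mathcal S]>e^{-\Lambda/20}$, then $48\,\lambda(U)\ge\lambda(\langle m,d,l\rangle)$ for every character $\lambda$.*

*Proof.* A *probe* for column $k$ consists of a prefix $B'\in\mathbb R^{d\times(k-1)}$ and vectors $q_1,\dots,q_s$. Put $B(q)=[B',q,0,\dots,0]$, and let $\phi(A,q)$ be column $k$ of $\hat C(A,B(q))$. By causality, this is the $k$-th output column for every $B$ that begins with $[B',q]$.

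The *dimension* of the probe is the dimension of the span, over all $A$, of the matrices
$$[\phi(A,q_1)-\phi(A,0),\ \dots,\ \phi(A,q_s)-\phi(A,0)].$$
Let $\rho_k$ be the largest dimension of a probe for column $k$. Call $k$ *weak* if $\rho_k\le N/4$.

*Step 1: more than $l/4$ columns are not weak.* Suppose instead that at least $3l/4$ are weak.

Adding back $\phi(A,0)$ increases the dimension of the span by at most $m\le N/4$. So Lemma B.2 applies to each weak column with each prefix. For random $(A,B)$, call column $k$ good or exceptional as in that lemma, using the actual prefix of $B$ and $q=B_{:k}$.

On $\mathcal S$, each of the two conditions for goodness fails in at most $l/4$ columns. At least $l/4$ columns are therefore both weak and good, and one of two events occurs.

- At least $l/8$ weak columns are exceptional. Every prefix is independent of $A$, so Lemma B.2 and Markov's inequality bound the probability by $8e^{-N}$.
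- At least $l/8$ columns are good and not exceptional. For column $k$, this property is determined by $A$ and the first $k$ columns of $B$. Given $A$ and the first $k-1$ columns, it has probability at most $e^{-\mu}$. Successive conditioning and a union bound over sets of columns bound the probability by $2^le^{-\mu l/8}\le e^{-\mu l/16}$, since $\mu\ge12$.

We have $N\ge\Lambda/3$, $\mu l\ge\Lambda$ and $\Lambda\ge144$. Hence
$$\Pr[\mathcal S]\le8e^{-\Lambda/3}+e^{-\Lambda/16}\le e^{-\Lambda/20},$$
a contradiction. It follows that $\sum_k\rho_k\ge msl/16$.

*Step 2: $U$ has a large triangular restriction.* For each $k$ choose a probe of dimension $\rho_k$. The prefixes chosen for different $k$ need not agree. Using the probe for column $k$, set
$$\eta_{jk}=g(B(q_j))-g(B(0)).$$
Let $X$ be the span of all vectors $f(A)$. Define a bilinear map on $X\times\mathbb R^{s\times l}$ by
$$T(x,E_{jk})=DU(x,\eta_{jk}).$$
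This is a restriction of $U$, and
$$T(f(A),E_{jk})=\hat C(A,B(q_j))-\hat C(A,B(0)).$$
The two inputs on the right agree in their first $k-1$ columns. By causality, those columns of the difference vanish. Linearity extends this from the vectors $f(A)$ to all of $X$.

Thus $T$ is triangular, and $\dim\Phi_k(X)=\rho_k$ by construction. Lemma B.1(i) and $d\le3s$ give
$$\lambda(U)\ge\lambda(T)\ge\tfrac1{16}\lambda(\langle m,s,l\rangle)\ge\tfrac1{48}\lambda(\langle m,d,l\rangle).\qquad\square$$

We can now prove Theorem 4.1. Give the algorithm Gaussian inputs of inner dimension $d$, padded with zeros. By Markov's inequality, each of the bounds
$$\|A\|_F^2\|B\|_F^2\le10\,md^2l,\qquad\|AB\|_F^2\le10\,mdl$$
fails with probability at most $1/10$. Since $10\epsilon d\le\gamma$ and $\theta\le1/2$, the algorithm achieves $\mathcal S$ with probability at least $3/10$.

Fix a seed for which this remains true. Some scheme in its list then has
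$$\Pr[\mathcal S]\ge\tfrac3{10}\,2^{-\Lambda/20}>e^{-\Lambda/20},$$
because $\Lambda\ge144$. Lemma B.3 applies to this scheme.

For (a), we have $\lambda(U)=W\lambda(\langle b,b,b\rangle)$ and
$$\lambda(\langle m,d,l\rangle)\ge\lambda(\langle b,b,b\rangle)\,\lambda(\langle\lfloor m/b\rfloor,\lfloor d/b\rfloor,\lfloor l/b\rfloor\rangle).$$
Cancel $\lambda(\langle b,b,b\rangle)$ and maximize over $\lambda$.

For (b), Fact 1 shows that $\langle m^t,d^t,l^t\rangle$ is a restriction of $48^t2^{o(t)}$ copies of $U^{\otimes t}$. Each copy is a direct sum of $W^t$ tensors with legs of dimension at most $M^t$. The substitutions may be complex. Separating real and imaginary parts multiplies the number of workers by at most four. $\blacksquare$

### C. Proof of Theorem 4.3

Assume $\Delta<1$, and fix a seed with distortion at most $\Delta$. For fixed matrices $A',B'$, define
$$T(A',B')=\mathbb E\big[\hat C(A,B)\,\langle A,A'\rangle\langle B,B'\rangle\big].$$
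By independence and bilinearity,
$$T(A',B')=DU\big(\mathbb E[f(A)\langle A,A'\rangle],\ \mathbb E[g(B)\langle B,B'\rangle]\big),$$
so $T$ is a restriction of $U$. It is triangular, because $B_{jk}$ has mean zero and is independent of $A$ and the earlier columns of $B$.

The functions $A_{ij}B_{j'k}$ are orthonormal. Hence $T(A,B)$ is the orthogonal projection of $\hat C$ onto the bilinear maps. That space contains $AB$, so
$$\mathbb E\|T(A,B)-AB\|_F^2\le\Delta\,mnl.$$
The left side is the sum of the squared errors in the coefficients of $T$. For the exact product, every $\Phi_k$ is the identity on $\mathbb R^{m\times n}$. Therefore
$$\Delta\,mnl\ge\sum_k\|\Phi_k-I\|_F^2\ge\sum_k\dim\ker\Phi_k=mnl-\rho(T).$$
The character of Lemma B.1(ii) now gives
$$Wb^\omega=\lambda(U)\ge\lambda(T)\ge\big((1-\Delta)mnl\big)^{\omega/3},$$
which rearranges to the claim. $\blacksquare$

### D. Proof of Theorem 4.4

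Pad with zeros so that the inner dimension is $d$. Let $\beta_{ik}(A,B)$ be the part of output $(i,k)$ that has degree one in $A$ and degree one in $B$.

*The forms $\beta_{ik}$ have joint rank at most $2r$.* This is Strassen's homogenization argument [19]. With subscripts denoting degrees in $A$ and $B$,
$$(uv)_{11}=u_{00}v_{11}+u_{11}v_{00}+u_{10}v_{01}+u_{01}v_{10}.$$
Each multiplication gate thus introduces at most two new products of linear forms.

*They are entrywise accurate.* Fix $A,B,i,k$ and consider
$$t^{-1-\sqrt2}\,\hat C_{ik}(tA,t^{\sqrt2}B).$$
This is a finite sum of distinct real powers of $t$, with constant term $\beta_{ik}(A,B)$. For each $t>0$ it satisfies the entrywise bound for $(A,B)$ with probability at least $1-\theta$. So with probability at least $1-\theta$ it does so for infinitely many $t\in\{1,\frac12,\frac13,\dots\}$. On that event no negative power occurs, and the limit $\beta_{ik}(A,B)$ satisfies the same bound.

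*Most of them involve one row and one column.* Take Gaussian inputs with $B_{:k}$ set to zero. Accuracy forces $\beta_{ik}=0$ with probability at least $1-\theta$. A nonzero polynomial is almost surely nonzero at a Gaussian point. Hence, with probability at least $1-\theta$ over the circuit, $\beta_{ik}$ vanishes identically on $\{B_{:k}=0\}$. The same holds for $\{A_{i:}=0\}$. With probability at least $1-2\theta$ we therefore have
$$\beta_{ik}=A_{i:}\,G_{ik}\,B_{:k}$$
for some $d\times d$ matrix $G_{ik}$. Call such an output *local*.

*Most local outputs have large rank.* Suppose $\operatorname{rank}G_{ik}\le d/2$, and take Gaussian inputs. Given $B$, the error is a centered Gaussian with variance
$$\|(G_{ik}-I)B_{:k}\|^2\ge\operatorname{dist}(B_{:k},\operatorname{range}G_{ik})^2.$$
By (3), this exceeds $\tau d$ except with probability $e^{-2d}$. By Markov's inequality, the permitted squared error is at most $10\epsilon d^2\le\gamma d$ except with probability $1/10$. The output is therefore accurate with probability at most
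$$e^{-2d}+\tfrac1{10}+\sqrt{\gamma/\tau}<\tfrac12.$$
So output $(i,k)$ is local with rank at most $d/2$ with probability at most $2\theta$.

Each output is thus local with rank above $d/2$ with probability at least $1-4\theta\ge3/5$. Fix a circuit in which at least $3ml/5$ outputs have this property, and replace the other forms by zero. The resulting bilinear map $T$ is triangular and has rank at most $2r$. Different rows of $A$ are independent variables, so
$$\rho(T)=\sum_{\text{kept }(i,k)}\operatorname{rank}G_{ik}\ge\tfrac3{10}\,mdl.$$
Lemma B.1(i) and Fact 1 give $2r\ge\tfrac3{10}\tilde R(\langle m,d,l\rangle)$, which implies the theorem. $\blacksquare$

## References

[1] V. Gupta, S. Wang, T. Courtade and K. Ramchandran, "OverSketch: Approximate matrix multiplication for the cloud," arXiv:1811.02653, 2018.

[2] P. Drineas, R. Kannan and M. Mahoney, "Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication," *SIAM J. Comput.*, 2006.

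[3] T. Sarlós, "Improved approximation algorithms for large matrices via random projections," *FOCS*, 2006.

[4] K. Clarkson and D. Woodruff, "Numerical linear algebra in the streaming model," *STOC*, 2009.

[5] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," preprint, 2024.

[6] Y. Uffenheimer and O. Weinstein, "(Approximate) matrix multiplication via convolutions," arXiv:2510.22193, 2025.

[7] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," arXiv:1801.07487, 2018.

[8] W.-T. Chang and R. Tandon, "Random sampling for distributed coded matrix multiplication," arXiv:1905.06942, 2019.

[9] T. Jahani-Nezhad and M. A. Maddah-Ali, "CodedSketch: A coding scheme for distributed computation of approximated matrix multiplication," arXiv:1812.10460, 2018.

[10] H. Jeong, A. Devulapalli, V. Cadambe and F. Calmon, "$\epsilon$-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication," arXiv:2105.01973, 2021.

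[11] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, October 2026.

[12] B. Li, "Semidirect sums of tensors and the matrix multiplication exponent," arXiv:2611.04175, 2026.

[13] A. Sherstov, "The communication complexity of gap Hamming distance," *Theory of Computing*, 2012.

[14] J.-W. Hong and H. T. Kung, "I/O complexity: The red-blue pebble game," *STOC*, 1981.

[15] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner, "Limits on correlations in networks for quantum and no-signaling resources," *Phys. Rev. Lett.*, 2019.

[16] P. Uznański, "Rectangular matrix multiplication from polynomial products," arXiv:2610.10494, 2026.

[17] A. Amanov, M. van den Berg and J. Zuiddam, "Multiplying matrices via polynomials: exposition and barriers," arXiv:2610.30054, 2026.

[18] V. Strassen, "The asymptotic spectrum of tensors," *J. Reine Angew. Math.*, 1988.

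[19] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.*, 1973.
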